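# A Short Proof of the GRACGE Error Bound for Graph Signal Clustering and Multiple Graph Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—GRACGE is a regularized EM algorithm that learns a mixture of graph Laplacians from unlabelled signals. Yuan, Soh, Yang, Guo and Quek bounded its estimation error by a geometrically decaying term plus a statistical term. We give a short, self-contained proof of this bound. The main observation is that their separability assumption forces the clusters onto disjoint hyperplanes, so that every E-step is exact. One concentration estimate and one optimality inequality then control all iterations together, with a failure probability independent of the number of iterations. The printed theorem omits an upper limit on the regularization parameter and is false without one. We supply a limit that the prescribed schedule satisfies. We also extend the bound, without sample splitting, to overlapping clusters.**

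***Index Terms*—Multiple graph learning, graph signal processing, signal clustering, regularized EM algorithm, non-asymptotic analysis.**

## I. Introduction

Graph Laplacians describe how the entries of a signal depend on one another. When a dataset pools several populations, each population needs its own Laplacian, and the origin of each sample may be unknown. The GRACGE algorithm of Yuan *et al.* [1] addresses this situation by alternating between soft clustering and a penalized joint estimate of the graphs.

The main theorem of [1] states that the iterates approach the true Laplacians geometrically, up to a statistical error. Its proof is an induction resting on five lemmas. One is imported from [2], and the other four are proved outside the main text. They concern the penalty and its dual norm, population gradient stability, restricted strong concavity, sampling error, and one-step contraction.

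This paper gives a more direct proof and makes three contributions.

First, we show that the E-step needs no perturbation analysis. The separability assumption prevents a posterior probability from taking the value $1/2$. By continuity, two clusters cannot then share a hyperplane, and the posterior probabilities equal the true labels. Gradient stability and the population operator drop out of the argument, as does the dependence between the iterates and the sample.

Second, we bound the M-step directly from its first-order condition. The estimate is global, so the iterates need not be confined to a ball or a cone. We obtain the contraction factor, the sample-size condition and the error bound of [1], on a single event for all iterations.

Third, we show that the same M-step and concentration lemmas cover overlapping clusters under a mean-square separability condition. This extension is not used for the main theorem.

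Two qualifications are needed. The theorem in [1] allows arbitrarily large regularization parameters and is false in that generality (Proposition 1), so we add an upper limit. Also, two of its constants are defined only in a supplement that was not available to us. We therefore prove the theorem for explicit ranges of these constants (Remark 1).

Section II reviews earlier work, and Sections III and IV recall the model and the algorithm. Section V states the guarantees, and Section VI concludes. Appendix A contains the whole proof of the main theorem, and Appendix B proves the complementary results.

## II. Related Work

The graph Laplacian mixture model is due to Maretic and Frossard [3], and the structured fusion penalty comes from [2]. The analysis in [1] follows the population-to-sample method of Balakrishnan *et al.* [4], in the regularized form of Yi and Caramanis [5]. The latter introduced the decreasing regularization schedule. They also split the gradient into a part controlled by the penalty and a part controlled by the error norm, as we do in (14).

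The closest earlier analysis is that of Hao *et al.* [6] for Gaussian graphical mixtures, which already assumes an almost-sure bound on products of posterior probabilities. In [1], [5] and [6], concentration is formulated at a fixed parameter, whereas an iterate depends on the data. Resampling [5] and uniform empirical-process bounds [7] are two ways to bridge this difference. Our proof needs concentration only at the true parameter.

The treatment of the M-step uses known ideas. The cancellation of the penalty off the support is the decomposability argument of Negahban *et al.* [8]. Ying *et al.* [9] proved Frobenius bounds for a single penalized Laplacian. Soloff *et al.* [10] and Pavez [11] bounded the symmetrized Stein loss through optimality conditions, and we follow [11] in measuring noise edge by edge through effective resistances. The covariance identity in Appendix B is the classical missing-information calculation [12]. Our contribution is the reduction in Lemma 1, which we have not seen elsewhere, and the short argument it permits.

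*Notations:* We write $[K]=\{1,\dots,K\}$, $I(\cdot)$ for an indicator, and $\mathbf 1$ for the all-one vector. The pseudo-inverse, pseudo-determinant and largest singular value of $\mathbf A$ are $\mathbf A^\dagger$, $|\mathbf A|_+$ and $\sigma_{\max}(\mathbf A)$. For $K$-tuples of symmetric matrices, $\langle\mathbf A,\mathbf B\rangle=\sum_k\mathrm{tr}(\mathbf A_k\mathbf B_k)$ and $\|\mathbf A\|_{\mathrm F}^2=\langle\mathbf A,\mathbf A\rangle$. The vector $\mathbf A_{uv}\in\mathbb R^K$ collects the $(u,v)$ entries of the $K$ matrices.

## III. Preliminaries and Problem Formulation

### A. Unlabelled Heterogeneous Graph Signals

Let $p,K\ge2$. A graph Laplacian is a symmetric $p\times p$ matrix with zero row sums and nonpositive off-diagonal entries. Let $\Omega$ be the convex cone of $K$-tuples of Laplacians of connected graphs. This is the domain on which the log-determinant objective of the M-step solver [2] is finite. For $\mathbf L\in\Omega$, each $\mathbf L_k$ is positive definite on $\mathbf 1^\perp$, where it has determinant $|\mathbf L_k|_+$ and inverse $\mathbf L_k^\dagger$.

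The distribution $\mathcal N(\boldsymbol\mu_k,\mathbf L_k^\dagger)$ lives on the hyperplane $\mathcal A_k=\boldsymbol\mu_k+\mathbf 1^\perp$. With $\mathbf y_k=\mathbf x-\boldsymbol\mu_k$, its density with respect to surface measure on $\bigcup_j\mathcal A_j$ is

$$
f_k(\mathbf x\mid\mathbf L_k)=I(\mathbf x\in\mathcal A_k)\,\frac{|\mathbf L_k|_+^{1/2}}{(2\pi)^{(p-1)/2}}\,e^{-\mathbf y_k^\top\mathbf L_k\mathbf y_k/2}. \tag{1}
$$

We observe independent copies $\mathbf x_1,\dots,\mathbf x_n$ of a signal $X$ with density $\sum_kg_kf_k(\cdot\mid\mathbf L_k^*)$. Here $\mathbf L^*\in\Omega$, $\sum_kg_k=1$, and $g_{\min}=\min_kg_k>0$. The unobserved indicator of cluster $k$ is $Z_k$.

The hyperplanes are allowed to coincide. In particular, projecting all signals onto $\mathbf 1^\perp$, as in [3], gives the special case $\mathcal A_1=\dots=\mathcal A_K$.

### B. Problem Formulation

The goal is to estimate $\mathbf L^*$ by penalized likelihood. Given $\rho\ge0$ and a matrix $\mathbf J$ with $K$ columns, the structured fusion penalty is the seminorm

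$$
\mathcal P(\mathbf L)=\sum_{u\ne v}\big(\|\mathbf L_{uv}\|_1+\rho\|\mathbf J\mathbf L_{uv}\|_2\big). \tag{2}
$$

On $\Omega$ it satisfies $\mathcal P(\mathbf L)\ge\sum_k\mathrm{tr}\,\mathbf L_k\ge\|\mathbf L\|_{\mathrm F}$.

## IV. The GRACGE Algorithm

As in [1, Sec. V], we study the iteration on $\mathbf L$, with $g_k$ and $\boldsymbol\mu_k$ held at their model values.

*1) Graph Signal Clustering (E-Step):* The responsibilities are

$$
\Gamma_k(\mathbf x;\mathbf L)=\frac{g_kf_k(\mathbf x\mid\mathbf L_k)}{\sum_jg_jf_j(\mathbf x\mid\mathbf L_j)}. \tag{3}
$$

Thus $\Gamma_k(X;\mathbf L^*)=\mathbb E[Z_k\mid X]$, which has mean $g_k$.

*2) Multiple Graph Estimation (M-Step):* With $0\log0=0$ and $\rho_n^{(t)}>0$, set

$$
\mathcal Q_n(\mathbf L'\mid\mathbf L)=\frac1n\sum_{i,k}\Gamma_k(\mathbf x_i;\mathbf L)\log\big(g_kf_k(\mathbf x_i\mid\mathbf L_k')\big), \tag{4}
$$

$$
\mathbf L^{(t)}=\underset{\mathbf L'\in\Omega}{\arg\max}\ \mathcal Q_n(\mathbf L'\mid\mathbf L^{(t-1)})-\rho_n^{(t)}\mathcal P(\mathbf L'). \tag{5}
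$$

The update is well defined whenever every cluster has positive total responsibility. The objective is then strictly concave, and it tends to $-\infty$ when an eigenvalue of some $\mathbf L_k'$ on $\mathbf 1^\perp$ tends to $0$ or $\infty$.

*3) Adaptive Regularization:* For the constants $\kappa$ and $\varepsilon_n$ specified below, the prescribed schedule is

$$
\rho_n^{(t)}=\kappa\rho_n^{(t-1)}+\varepsilon_n. \tag{6}
$$

## V. Theoretical Guarantees

### A. Notations and Assumptions

Let $d_t=\|\mathbf L^{(t)}-\mathbf L^*\|_{\mathrm F}$ and $\mathbb B_r=\{\mathbf L\in\Omega:\|\mathbf L-\mathbf L^*\|_{\mathrm F}\le r\}$. The score of cluster $k$ is $\mathbf D_k(\mathbf x;\mathbf L)=\frac12(\mathbf L_k^\dagger-\mathbf y_k\mathbf y_k^\top)$. Define

$$
\hat g_k(\mathbf L)=\frac1n\sum_i\Gamma_k(\mathbf x_i;\mathbf L),\qquad
\mathbf G_k(\mathbf L)=\frac1n\sum_i\Gamma_k(\mathbf x_i;\mathbf L)\,\mathbf D_k(\mathbf x_i;\mathbf L^*). \tag{7}
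$$

The $k$-th block of the gradient of (4) with respect to $\mathbf L'$ is then

$$
\nabla_k\mathcal Q_n(\mathbf L'\mid\mathbf L)=\mathbf G_k(\mathbf L)-\tfrac12\hat g_k(\mathbf L)\big((\mathbf L_k^*)^\dagger-(\mathbf L_k')^\dagger\big). \tag{8}
$$

Let $\mathcal S=\{(u,v):u\ne v,\ \mathbf L^*_{uv}\ne\mathbf 0\}$, and let $\mathbf A_{\mathcal S}$ be $\mathbf A$ with all entries outside $\mathcal S$ set to zero. As in [1, (27)], $\Psi=\Psi(\mathcal S)$ is a constant such that

$$
\mathcal P(\mathbf A_{\mathcal S})\le\Psi\|\mathbf A_{\mathcal S}\|_{\mathrm F}\quad\text{for all }\mathbf A. \tag{9}
$$

Necessarily $\Psi\ge1$. By Cauchy–Schwarz, one may take $\Psi=\sqrt s\,(1+\rho\,\sigma_{\max}(\mathbf J))$, where $s=K\,\mathrm{card}(\mathcal S)$ counts positions in all $K$ blocks.

We use Assumptions 1, 2 and 4 of [1]. Its remaining assumption, $n\gtrsim\log p$, is not needed separately.

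*Assumption 1 (Separable Condition):* For all $k\ne j$ and $\mathbf L\in\mathbb B_r$, almost surely,

$$
\Gamma_k(X;\mathbf L)\,\Gamma_j(X;\mathbf L)\le\frac{\tau}{2H(K-1)}. \tag{10}
$$

*Assumption 2:* For every $k$, $\sigma_{\max}(\mathbf L_k^*)\le c_1$.

*Assumption 3:* For every $k$, the entries of $(\mathbf L_k^*)^\dagger$ are at most $c_6$ in absolute value.

For $\beta\in(0,1)$, put

$$
\gamma=\frac{c_2}{(c_1+r)^2},\qquad\kappa=\frac{5\tau}{\gamma},\qquad\theta=\sqrt{\frac{\log p+\log(e/\beta)}{n}}. \tag{11}
$$

Throughout, $c_2$, $H$ and $\varepsilon_n$ are any numbers satisfying

$$
0<c_2\le g_{\min},\qquad H\ge\frac1{5c_1^2},\qquad\varepsilon_n\ge4c_6\theta. \tag{12}
$$

*Remark 1:* The value of $\varepsilon_n$ in [1, (32)] is at least $CK\theta$, so it satisfies (12) with $C=2c_6$. We have not compared $c_2$ and $H$ with their definitions in the supplement of [1], but the ranges include the natural choices.

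- On $\mathbb B_r$, the curvature of block $k$ is at least $\hat g_k/(2(c_1+r)^2)$. This corresponds to $c_2$ near $g_{\min}/2$.
- A gradient-stability bound involves moments of products of two norms such as $\|\mathbf D_k(X;\mathbf L^*)\|_{\mathrm F}$ and $\|(\mathbf L_k^*)^\dagger\|_{\mathrm F}$. For $p\ge3$, each is at least $1/(2c_1)$, as one sees by testing on a unit vector orthogonal to $\mathbf 1$ and $\mathbf y_k$. Any $H$ dominating the mean of such a product satisfies (12).

The bound on $H$ serves only to deduce $\tau<Hg_{\min}$ from $\kappa<1$. For an arbitrary $H>0$, the theorem holds if this inequality is taken as the meaning of the "appropriately small" $\tau$ in [1].

*Remark 2:* In [1], our Assumption 3 is worded as a bound on the largest covariance entry, but its formula omits the diagonal. We follow the wording, because off-diagonal entries alone do not control the sampling error. A star with edge weights $1/p$ has largest eigenvalue $1$ and off-diagonal covariances at most $3/2$ in absolute value. Yet the signal difference across an edge has variance $p$, so the gradient noise has order $p/\sqrt n$.

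### B. Key Ingredients

*1) Analysis of the E-Step:* The first lemma uses (10) only at $\mathbf L=\mathbf L^*$.

**Lemma 1 (Exact Clustering):** Suppose that Assumption 1 holds with $\tau<Hg_{\min}$. Then the hyperplanes $\mathcal A_1,\dots,\mathcal A_K$ are disjoint. Consequently, $\Gamma_k(\mathbf x;\mathbf L)=I(\mathbf x\in\mathcal A_k)$ for every $\mathbf L\in\Omega$.

Conversely, disjoint hyperplanes make the left side of (10) vanish. For such $\tau$, Assumption 1 therefore says exactly that the numbers $\mathbf 1^\top\boldsymbol\mu_k$ are distinct. This holds almost surely for the random means in the synthetic experiments of [1].

*2) Sample-Based Analysis:* The second lemma concerns only the true parameter and requires no separation.

**Lemma 2 (Statistical Error):** Suppose that Assumption 3 holds and $\theta\le1/4$. With probability at least $1-K\beta^2$, for all $k$ and all $\boldsymbol\Delta\in\Omega-\mathbf L^*$,

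$$
\hat g_k(\mathbf L^*)\ge g_k-\theta,\qquad\langle\mathbf G(\mathbf L^*),\boldsymbol\Delta\rangle\le\varepsilon_n\mathcal P(\boldsymbol\Delta). \tag{13}
$$

*3) Analysis of the M-Step:* The third lemma is deterministic.

**Lemma 3 (One M-Step):** Suppose that Assumption 2 holds. Let $\lambda\ge\varepsilon_n$ satisfy $b:=5\Psi\lambda/\gamma\le2r$. Let $\mathbf L\in\Omega$ be such that, for all $k$ and all $\boldsymbol\Delta\in\Omega-\mathbf L^*$,

$$
\hat g_k(\mathbf L)\ge\tfrac45g_{\min},\qquad
\langle\mathbf G(\mathbf L),\boldsymbol\Delta\rangle\le\varepsilon_n\mathcal P(\boldsymbol\Delta)+(\lambda-\varepsilon_n)\Psi\|\boldsymbol\Delta\|_{\mathrm F}. \tag{14}
$$

Then the maximizer $\widehat{\mathbf L}$ of $\mathcal Q_n(\cdot\mid\mathbf L)-\lambda\mathcal P$ over $\Omega$ satisfies $\|\widehat{\mathbf L}-\mathbf L^*\|_{\mathrm F}\le b$.

### C. Main Results

Denote the error bound of [1, Theorem 1] by

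$$
B_t=\underbrace{\kappa^t\|\mathbf L^{(0)}-\mathbf L^*\|_{\mathrm F}}_{\text{optimization error}}+\underbrace{\frac{5\Psi}{(1-\kappa)\gamma}\,\varepsilon_n}_{\text{statistical error}}.
$$

**Theorem 1:** Suppose that Assumptions 1–3 hold, $\kappa\in(0,1)$, $\mathbf L^{(0)}\in\mathbb B_r$, and

$$
\varepsilon_n\le\frac{(1-\kappa)\gamma r}{5\Psi}. \tag{15}
$$

Then, with probability at least $1-K\beta^2$, every iteration $t\ge1$ with

$$
\varepsilon_n\le\rho_n^{(t)}\le\frac{\gamma B_t}{5\Psi} \tag{16}
$$

satisfies

$$
\|\mathbf L^{(t)}-\mathbf L^*\|_{\mathrm F}\le\frac{5\Psi}{\gamma}\rho_n^{(t)}\le B_t. \tag{17}
$$

The failure probability $K\beta^2$ is smaller than the value $t(\beta_1+K^2\beta)$ in [1], where $\beta_1$ is the failure probability for strong concavity. The lower limit in (16) is weaker than the requirement of [1], namely

$$
\rho_n^{(t)}\ge\varepsilon_n+\frac\tau\Psi\,d_{t-1}. \tag{18}
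$$

The upper limit says precisely that the one-step bound $5\Psi\rho_n^{(t)}/\gamma$ of [1, (47)] is at most $B_t$. It is automatic for the smallest choice allowed by (18) and for the prescribed schedule.

**Corollary 1:** In the setting of Theorem 1, choose $\rho_n^{(t)}$ either (i) by equality in (18), or (ii) by (6) with $\rho_n^{(0)}=\gamma d_0/(5\Psi)$. Then, with probability at least $1-K\beta^2$, we have $d_t\le B_t$ for all $t$.

Some upper limit is unavoidable.

**Proposition 1:** Every iterate with $t\ge1$ satisfies $\|\mathbf L^{(t)}\|_{\mathrm F}\le(p-1)/(2\rho_n^{(t)})$. Consequently, the conclusion $d_t\le B_t$ is false in general if (16) is replaced by (18) alone.

By Lemma 1, the hypotheses of Theorem 1 exclude clusters with a common support, such as the projected model of [3]. To cover them, take $r$ smaller than every nonzero eigenvalue of every $\mathbf L_k^*$, and define

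$$
\eta(\mathbf x)=\sup_{\mathbf L\in\mathbb B_r}\sum_{k\ne j}\Gamma_k(\mathbf x;\mathbf L)\Gamma_j(\mathbf x;\mathbf L),\qquad
m(\mathbf x)=\max\Big\{\frac1{c_1},\ \sup_{\mathbf L\in\mathbb B_r,\,k}\|\mathbf D_k(\mathbf x;\mathbf L)\|_{\mathrm F}\Big\}.
$$

**Theorem 2:** For such $r$, Corollary 1 remains true, with probability at least $1-K\beta^2-1/n$, if Assumption 1 is replaced by

$$
\mathbb E\big[\eta(X)^2m(X)^4\big]\le\tau^2/4. \tag{19}
$$

*Remark 3:* Condition (19) holds for distant means in a common hyperplane. Let $\boldsymbol\mu_k=M\boldsymbol\nu_k$ with distinct $\boldsymbol\nu_k\in\mathbf 1^\perp$, and let $M\to\infty$ with everything else fixed. If $X$ is within $\sqrt M$ of its own cluster mean, then $\eta(X)=O(e^{-cM^2})$ for some $c>0$. The complementary event has probability $O(e^{-cM})$. Since $\eta\le1$ and $\mathbb E\,m(X)^8$ grows polynomially in $M$, the left side of (19) tends to zero.

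## VI. Conclusion

Once the regularization parameter is limited from above, the GRACGE error bound follows from a continuity argument, a Chernoff bound and a first-order inequality. Under the original separability assumption the E-step is exact, so a single M-step with $\rho_n^{(1)}=\varepsilon_n$ already reaches the statistical error. Iteration matters when the clusters overlap, which is the setting of Theorem 2. We have not analysed the simultaneous estimation of the means and the mixing weights.

## Appendix A: Proofs of Main Results

### A. Proof of Lemma 1

Write $\Gamma_k=\Gamma_k(\cdot\,;\mathbf L^*)$. Summing (10) over $j\ne k$ gives, almost surely,

$$
\Gamma_k(1-\Gamma_k)\le\frac{\tau}{2H}<\frac{g_{\min}}2\le\frac14. \tag{20}
$$

On each hyperplane, $\Gamma_k$ is continuous and $X$ has a positive density. Hence (20) holds at every point, and $\Gamma_k$ never equals $1/2$.

If $\Gamma_k<1/2$ everywhere, then $\mathbb E[\Gamma_k(1-\Gamma_k)]\ge\frac12\mathbb E\,\Gamma_k=g_k/2$, contrary to (20). So $\Gamma_k>1/2$ at some point, which must lie in $\mathcal A_k$. Since $\mathcal A_k$ is connected, $\Gamma_k>1/2$ on all of $\mathcal A_k$.

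Two responsibilities cannot both exceed $1/2$, so the hyperplanes are disjoint. The last assertion follows from (1) and (3). □

### B. Proof of Lemma 2

Fix $k$ and nodes $u<v$. Let $\mathbf a_{uv}=\mathbf e_u-\mathbf e_v$ be the difference of the corresponding coordinate vectors, and put

$$
R=\mathbf a_{uv}^\top(\mathbf L_k^*)^\dagger\mathbf a_{uv}\in(0,4c_6],\qquad
\zeta=\frac{\mathbf a_{uv}^\top(X-\boldsymbol\mu_k)}{\sqrt R},\qquad
W=\Gamma_k(X;\mathbf L^*)(1-\zeta^2).
$$

By (7), $\mathbf a_{uv}^\top\mathbf G_k(\mathbf L^*)\mathbf a_{uv}=R\,\overline W/2$, where $\overline W$ is the sample mean of $W$.

We have $W=\mathbb E[Z_k(1-\zeta^2)\mid X]$, and $\zeta$ is standard normal given $Z_k=1$. For $|z|\le1/4$, Jensen's inequality and the bound $\log(1+2z)\ge2z-4z^2$ give

$$
\mathbb E\,e^{zW}\le1-g_k+g_k\frac{e^z}{\sqrt{1+2z}}\le e^{2z^2}.
$$

Markov's inequality with $z=\pm\theta$ yields $\Pr(|\overline W|>4\theta)\le2e^{-2n\theta^2}$.

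Hoeffding's inequality [13] states that a mean of $n$ independent $[0,1]$-valued variables falls more than $\theta$ below its expectation with probability at most $e^{-2n\theta^2}$. We apply it to $\hat g_k(\mathbf L^*)$. Over all $k$ and $u<v$, the exceptional events have total probability at most $Kp^2e^{-2n\theta^2}\le K\beta^2$.

Each $\boldsymbol\Delta_k$ is symmetric with zero row sums, so $\boldsymbol\Delta_k=-\sum_{u<v}[\boldsymbol\Delta_k]_{uv}\mathbf a_{uv}\mathbf a_{uv}^\top$. Outside the exceptional events, therefore,

$$
\langle\mathbf G(\mathbf L^*),\boldsymbol\Delta\rangle\le8c_6\theta\sum_{u<v}\|\boldsymbol\Delta_{uv}\|_1\le4c_6\theta\,\mathcal P(\boldsymbol\Delta)\le\varepsilon_n\mathcal P(\boldsymbol\Delta).\qquad\square
$$

### C. Proof of Lemma 3

Put $\boldsymbol\Delta=\widehat{\mathbf L}-\mathbf L^*$ and $d=\|\boldsymbol\Delta\|_{\mathrm F}$, and assume $d>0$. Moving from $\widehat{\mathbf L}$ towards $\mathbf L^*$ cannot increase the objective. Since $\mathcal P$ is convex,

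$$
-\langle\nabla\mathcal Q_n(\widehat{\mathbf L}\mid\mathbf L),\boldsymbol\Delta\rangle\le\lambda\big[\mathcal P(\mathbf L^*)-\mathcal P(\widehat{\mathbf L})\big].
$$

By (8), this reads

$$
\sum_k\frac{\hat g_k(\mathbf L)}2\,\mathrm{tr}\Big[\big((\mathbf L_k^*)^\dagger-\widehat{\mathbf L}_k^\dagger\big)\boldsymbol\Delta_k\Big]
\le\langle\mathbf G(\mathbf L),\boldsymbol\Delta\rangle+\lambda\big[\mathcal P(\mathbf L^*)-\mathcal P(\widehat{\mathbf L})\big]. \tag{21}
$$

For the right side, expand $\varepsilon_n\mathcal P(\boldsymbol\Delta)+\lambda[\mathcal P(\mathbf L^*)-\mathcal P(\widehat{\mathbf L})]$ over node pairs. Pairs outside $\mathcal S$ contribute at most zero, because $\varepsilon_n\le\lambda$. By the triangle inequality and (9), pairs in $\mathcal S$ contribute at most $(\varepsilon_n+\lambda)\mathcal P(\boldsymbol\Delta_{\mathcal S})\le(\varepsilon_n+\lambda)\Psi d$. By (14), the right side of (21) is thus at most $2\lambda\Psi d$.

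For the left side, regard $\mathbf A=\mathbf L_k^*$ and $\mathbf B=\widehat{\mathbf L}_k$ as positive definite operators on $\mathbf 1^\perp$. Their norms are at most $c_1$ and $c_1+d$. Since $\mathbf A^{-1}-\mathbf B^{-1}=\mathbf A^{-1}\boldsymbol\Delta_k\mathbf B^{-1}$,

$$
\mathrm{tr}\big[(\mathbf A^{-1}-\mathbf B^{-1})\boldsymbol\Delta_k\big]=\|\mathbf A^{-1/2}\boldsymbol\Delta_k\mathbf B^{-1/2}\|_{\mathrm F}^2\ge\frac{\|\boldsymbol\Delta_k\|_{\mathrm F}^2}{c_1(c_1+d)}.
$$

Insert both estimates in (21) and use $\hat g_k(\mathbf L)/2\ge2c_2/5$. This gives

$$
\frac{d}{c_1(c_1+d)}\le\frac{5\Psi\lambda}{c_2}=\frac{b}{(c_1+r)^2}\le\frac{b}{c_1(c_1+b)},
$$

where the last step uses $b\le2r$. The function $z/(c_1+z)$ is strictly increasing, so $d\le b$. □

### D. Proof of Theorem 1

We first record two consequences of the hypotheses:

$$
\gamma r\le\frac{g_{\min}}{4c_1},\qquad\theta\le\frac{g_{\min}}{40}. \tag{22}
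$$

The first follows from $(c_1+r)^2\ge4c_1r$. For the second, $pc_6\ge\mathrm{tr}\,(\mathbf L_k^*)^\dagger\ge(p-1)/c_1$ gives $1/c_1\le2c_6$. Then (12), (15) and $\Psi\ge1$ give $4c_6\theta\le\gamma r/5\le c_6g_{\min}/10$.

Next, $\tau<\gamma/5\le g_{\min}/(5c_1^2)\le Hg_{\min}$. By Lemma 1, neither $\hat g_k(\mathbf L)$ nor $\mathbf G(\mathbf L)$ depends on $\mathbf L$. On the event of Lemma 2, condition (14) therefore holds for every $\mathbf L\in\Omega$ and every $\lambda\ge\varepsilon_n$. In particular, all iterates exist.

Finally, $B_t\le2r$ by (15) and $d_0\le r$. Under (16), Lemma 3 applies with $\mathbf L=\mathbf L^{(t-1)}$ and $\lambda=\rho_n^{(t)}$, and gives (17). □

### E. Proof of Corollary 1

Put $\delta=5\Psi\varepsilon_n/\gamma$, $b_0=d_0$, and $b_t=5\Psi\rho_n^{(t)}/\gamma$ for $t\ge1$. Then

$$
B_t=\kappa B_{t-1}+\delta,\qquad
b_t=\begin{cases}\kappa d_{t-1}+\delta&\text{in case (i)},\\ \kappa b_{t-1}+\delta&\text{in case (ii)}.\end{cases} \tag{23}
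$$

Suppose that $d_{t-1}\le b_{t-1}\le B_{t-1}$, which is true for $t=1$. Then $\delta\le b_t\le B_t$, which is (16). Theorem 1 gives $d_t\le b_t\le B_t$, and the claim follows by induction. □

## Appendix B: Proofs of Complementary Results

### A. Proof of Proposition 1

The objective in (5), evaluated at $z\mathbf L^{(t)}$ for $z>0$, is maximal at $z=1$. Its log-determinant terms have total derivative $(p-1)/2$ there, and its quadratic terms have nonpositive derivative. Hence

$$
\rho_n^{(t)}\|\mathbf L^{(t)}\|_{\mathrm F}\le\rho_n^{(t)}\mathcal P(\mathbf L^{(t)})\le\frac{p-1}2.
$$

Now take any model with distinct hyperplanes, so that Assumption 1 holds for all $\tau,H>0$. Choose $\tau<\gamma/5$ and $\mathbf L^{(0)}=\mathbf L^*$. Take $\varepsilon_n$ as in [1], with $n$ so large that (15) holds and $B_1<\|\mathbf L^*\|_{\mathrm F}/2$. Every $\rho_n^{(1)}\ge\max\{\varepsilon_n,(p-1)/\|\mathbf L^*\|_{\mathrm F}\}$ satisfies (18). However, whenever $\mathbf L^{(1)}$ exists, $d_1\ge\|\mathbf L^*\|_{\mathrm F}/2>B_1$. □

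### B. Proof of Theorem 2

The inequalities (22) did not use Assumption 1, so Lemma 2 applies. By (19), the variable $\eta(X)m(X)^2$ has mean at most $\tau/2$ and variance at most $\tau^2/4$. By Chebyshev's inequality, its sample mean is at most $\tau$ with probability at least $1-1/n$. We work on this event and that of Lemma 2.

Fix $\mathbf L\in\mathbb B_r$, put $\mathbf V=\mathbf L-\mathbf L^*$, and let $\mathbf h\in\mathbb R^K$ be a unit vector. Differentiating (3) along $\mathbf L^*+z\mathbf V$, $0\le z\le1$, gives

$$
\frac{\mathrm d}{\mathrm dz}\sum_kh_k\Gamma_k=\sum_{k<j}\Gamma_k\Gamma_j(h_k-h_j)(w_k-w_j),\qquad
w_k=\mathrm{tr}\big[\mathbf D_k(\mathbf x;\mathbf L^*+z\mathbf V)\mathbf V_k\big].
$$

Here $|h_k-h_j|\le\sqrt2$, $|w_k-w_j|\le\sqrt2\,m(\mathbf x)\|\mathbf V\|_{\mathrm F}$, and $\sum_{k<j}\Gamma_k\Gamma_j\le\eta(\mathbf x)/2$. Integrating over $z$ and maximizing over $\mathbf h$, we find that the vector of responsibilities satisfies

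$$
\|\boldsymbol\Gamma(\mathbf x;\mathbf L)-\boldsymbol\Gamma(\mathbf x;\mathbf L^*)\|_2\le\eta(\mathbf x)m(\mathbf x)\|\mathbf V\|_{\mathrm F}.
$$

Average over the sample, using (7), $m\le c_1m^2$, $\tau<\gamma/5$ and (22). Simultaneously for all $\mathbf L\in\mathbb B_r$,

$$
\|\mathbf G(\mathbf L)-\mathbf G(\mathbf L^*)\|_{\mathrm F}\le\tau\|\mathbf V\|_{\mathrm F},\qquad
|\hat g_k(\mathbf L)-\hat g_k(\mathbf L^*)|\le c_1\tau r\le\frac{g_{\min}}{20}.
$$

Together with (13), this proves (14) whenever $\lambda\ge\varepsilon_n+\tau\|\mathbf V\|_{\mathrm F}/\Psi$.

Use the notation of (23), and suppose that $d_{t-1}\le b_{t-1}\le\min\{r,B_{t-1}\}$, which is true for $t=1$. Both schedules give

$$
\kappa d_{t-1}+\delta\le b_t\le\kappa b_{t-1}+\delta.
$$

The first inequality is (18), so (14) holds for $\mathbf L=\mathbf L^{(t-1)}$ and $\lambda=\rho_n^{(t)}$. The second gives $b_t\le\min\{r,B_t\}$, because $\delta\le(1-\kappa)r$. Lemma 3 yields $d_t\le b_t$, which completes the induction. □
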